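# A Short Proof of Soundness and δ-Completeness for a Repaired RTL Trajectory Synthesis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodrigues da Silva, Kurtz and Lin combined SAT solving with linear programming (LP) to synthesize trajectories of linear systems from unbounded specifications in Temporal Logic over Reals (RTL). They stated that their search is sound and complete. Its pruning tests, as printed, can discard every solution, so we prove both statements for a repaired and simpler search of the same design. We assume rational data, bounded polytopic state and input sets, and, as they do, a tolerance $\delta$ on the dynamics. For $\delta>0$ the search halts. Any trajectory it returns meets the specification exactly and each step of the dynamics within $\delta$. It answers "no solution" only if no exact solution exists, periodic or not. For $\delta=0$ it finds an exact solution whenever a finite or periodic one exists, and otherwise does not halt. The proof consists of one induction and one pigeonhole argument.

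## I. Introduction

Trajectory synthesis looks for an input sequence under which a dynamical system satisfies a temporal specification. For linear dynamics and a fixed horizon this is a finite problem. A SAT solver chooses which inequalities must hold at each step, and an LP solver checks that choice against the dynamics. With an unbounded specification, the difficulty is knowing when to give up.

The algorithm idRTL of Rodrigues da Silva, Kurtz and Lin [1] addresses this difficulty. Their main result has two parts:

- *Soundness* [1, Theorem 1]: every returned trajectory is a solution. The dynamics are checked up to a tolerance $\delta$ [1, Definitions 9 and 10, Remark 4].
- *Completeness* [1, Theorem 2]: the answer "no solution" is given only if there is none. The proof counts only finite or periodic solutions.

Their argument uses seven propositions, five algorithms and three families of linear programs.

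We prove both parts from two short propositions, with one algorithm and one linear program. We also prove termination for $\delta>0$, and the answer "no solution" now excludes aperiodic solutions as well. The stability and adjacency assumptions of [1] are not needed. The only outside fact we use is that SAT and rational LP can be solved exactly.

**Our theorems concern a repaired algorithm, not the pseudocode of [1].** A repair is unavoidable, because that pseudocode misses solutions of one-dimensional instances (Example 2). We keep its two layers, its counterexample loop and its iterative deepening. We simplify the plans, remove the faulty pruning and replace the stopping test. We make no claim about practical speed.

Section II credits earlier work, Section III fixes the setting, and Section IV explains the idea. Sections V and VI prove the two propositions, and Section VII deduces the theorems. Section VIII shows why the tolerance and the repair are needed.

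## II. Related Work

Three lines of work bear on the proof.

*Bounded trajectory search.* Wolff, Topcu and Murray [2] search for periodic trajectories by mixed-integer programming. Shoukry et al. [3] alternate between a SAT solver and a convex solver at a given horizon. Our search loop comes from [3] and from [1], which is the closest work.

*Temporal logic on finite structures.* Sistla and Clarke [4] shorten a model of a formula by splicing together times at which the same subformulas hold. Proposition 2 is their argument, with the approximate position of the state also recorded at each time. Our plans are a one-directional form of the standard tableau conditions, which underlie the encodings of Biere et al. [5] used in [1]. Proposition 1 is the usual soundness argument for those conditions.

*Decidability under perturbation.* The observation that small errors make a bounded state space behave like a finite one appears in Fränzle [6] and in Asarin and Bouajjani [7]. The term $\delta$-completeness, for an exact "no" and an approximate "yes", is due to Gao, Avigad and Clarke [8]. Liu [9] proves robust decidability of temporal logic control for nonlinear systems. He places a finite abstraction between two perturbed systems and then relies on finite-state synthesis.

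Our contribution is to notice that the splicing of [4] can be applied directly to a continuous trajectory at a cost of $\delta$ per step. This replaces the abstraction, the simulation relation and the reachability analysis, and no automata theory is needed.

## III. Preliminaries

### A. System

The system is

$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=\bar x,\quad x_k\in\mathcal X,\quad u_k\in\mathcal U, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are bounded polytopes. Fix $D>0$ such that $\mathcal X$ lies in an axis-parallel cube of side $D$. All numerical data are rational, and distances are measured in the norm $\|\cdot\|_\infty$.

A *run* is a finite or infinite sequence of states, with an input for each step, that obeys (1). For $\delta\ge0$, a *$\delta$-run* obeys (1) with the first equation relaxed to

$$\|x_{k+1}-Ax_k-Bu_k\|_\infty\le\delta .$$

A sequence is *periodic* if it consists of a finite prefix followed by a finite block repeated forever.

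### B. Linear Temporal Logic over Reals

A *literal* is a strict or non-strict affine inequality in the state. Formulas are built from literals with $\wedge$, $\vee$, until $\mathbf U$ and weak until $\mathbf W$.

**Definition 1.** A literal holds at time $k$ of a state sequence if $x_k$ satisfies it. The connectives $\wedge$ and $\vee$ have their usual meaning. Further:

- $\alpha\,\mathbf U\,\beta$ holds at $k$ if $\beta$ holds at some time $j\ge k$ of the sequence and $\alpha$ holds at all $i$ with $k\le i<j$.
- $\alpha\,\mathbf W\,\beta$ holds at $k$ if $\alpha\,\mathbf U\,\beta$ does, or if the sequence is infinite and $\alpha$ holds at all $i\ge k$.

The sequence *satisfies* $\varphi$ if $\varphi$ holds at time $0$.

This covers all of RTL. There, negation applies only to state formulas and can be pushed into the literals. The constants $\top$ and $\bot$ are constant inequalities, so $\Diamond\alpha=\top\,\mathbf U\,\alpha$ and $\square\alpha=\alpha\,\mathbf W\,\bot$. The release $\alpha\,\mathbf R\,\beta$ means $\beta\,\mathbf W\,\alpha$ in [1, Definition 4] and $\beta\,\mathbf W\,(\alpha\wedge\beta)$ in the encoding of [1]. Either meaning may be used. On finite sequences, Definition 1 agrees with the loop-free case of that encoding.

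Fix a formula $\varphi$. Let $cl(\varphi)$ be the set of its subformulas, and put $c=|cl(\varphi)|$.

### C. Problem formulation

**Problem 1.** Find a run of (1) that satisfies $\varphi$.

Such a run is a *solution*. A $\delta$-run that satisfies $\varphi$ is a *$\delta$-solution*. Only the dynamics are relaxed in a $\delta$-solution: the formula and the state and input constraints hold exactly.

## IV. Overview

A plan lists the subformulas that are required to hold at each time step. The discrete layer proposes plans, and the continuous layer tests each one with a single LP. Soundness holds because any state sequence that meets the literals of a plan meets all of its requirements.

For completeness, take any solution. Color each time by the subformulas true there and by a small box containing the state. Passing from one time to another of the same color is consistent with the step-by-step rules of the logic, and it moves the state by at most $\delta$. There are finitely many colors, so such shortcuts turn the solution into a $\delta$-feasible plan of bounded length. The boxes occur only in the proof, and the algorithm never builds them.

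## V. Discrete Task Planning

### A. Encoding

For $T,T'\subseteq cl(\varphi)$, write $T\rightsquigarrow T'$ if every $\psi\in T$ obeys the following rules:

- If $\psi=\alpha\wedge\beta$, then $\alpha\in T$ and $\beta\in T$.
- If $\psi=\alpha\vee\beta$, then $\alpha\in T$ or $\beta\in T$.
- If $\psi$ is $\alpha\,\mathbf U\,\beta$ or $\alpha\,\mathbf W\,\beta$, then $\beta\in T$, or else $\alpha\in T$ and $\psi\in T'$.

**Definition 2.** A *plan of length $K$* consists of sets $T_0,\dots,T_K\subseteq cl(\varphi)$ and, optionally, a *loop index* $L\in\{0,\dots,K\}$. Put $T_{K+1}=T_L$ if there is a loop, and $T_{K+1}=\emptyset$ otherwise. We require:

- **(P1)** $\varphi\in T_0$.
- **(P2)** $T_k\rightsquigarrow T_{k+1}$ for $0\le k\le K$.
- **(P3)** If there is a loop and $\alpha\,\mathbf U\,\beta\in T_L$, then $\beta\in T_L\cup\dots\cup T_K$.

Fix $K$ and the choice of loop, and take one Boolean variable for each statement $\psi\in T_k$. Then (P1)–(P3) are clauses, so a SAT solver can enumerate the plans.

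To *unroll* a sequence $z_0\dots z_K$ along a plan is to form $z_0\dots z_{L-1}(z_L\dots z_K)^\omega$. If the plan has no loop, unrolling changes nothing.

### B. Soundness

**Proposition 1.** *Given a plan, suppose that $y_k\in\mathbb R^n$ satisfies every literal in $T_k$ for $0\le k\le K$. Then the unrolling of $y_0\dots y_K$ satisfies $\varphi$.*

*Proof.* Unroll the sets $T_k$ along with the states. We show by induction on $\psi$ that $\psi$ holds at time $k$ whenever $\psi\in T_k$. By (P1), this suffices. Literals are covered by the hypothesis, and $\wedge$ and $\vee$ by the first two rules.

Let $\psi\in T_k$ be $\alpha\,\mathbf U\,\beta$ or $\alpha\,\mathbf W\,\beta$. The third rule gives $\alpha\in T_i$ and $\psi\in T_{i+1}$ for $i=k,k+1,\dots$, until we reach an index $j$ with $\beta\in T_j$. If we reach one, then $\psi$ holds at $k$ by the induction hypothesis.

Suppose we never do. The plan must have a loop, since otherwise $\psi\in T_{K+1}=\emptyset$. Thus every $T_i$ with $i\ge k$ contains $\alpha$ and $\psi$ but not $\beta$. For $\mathbf W$, the induction hypothesis shows that $\psi$ holds at $k$. For $\mathbf U$, this contradicts (P3), because each of $T_L,\dots,T_K$ recurs after time $k$. ∎

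## VI. Continuous Motion Planning

### A. Dynamical Feasibility

**Definition 3.** A plan is *$\delta$-feasible* if there are states $y_k$ and inputs $v_k$ with

$$\begin{aligned}
&y_0=\bar x,\\
&y_k\in\mathcal X\text{ and } y_k\text{ satisfies the literals in }T_k &&(0\le k\le K),\\
&v_k\in\mathcal U\text{ and }\|y_{k+1}-Ay_k-Bv_k\|_\infty\le\delta &&(0\le k<K).
\end{aligned}\tag{2}$$

If the plan has a loop, the last line is also imposed for $k=K$, with $y_{K+1}=y_L$.

One LP decides (2). Replace each strict inequality $\mu(y_k)>0$ by $\mu(y_k)\ge\tau$, and maximize $\tau$ subject to $\tau\le1$. Then (2) is solvable exactly when this LP is feasible with a positive optimum.

### B. Short Feasible Plans

**Proposition 2.** *Let $\delta\ge0$. Suppose Problem 1 has a solution whose states are covered by $M$ sets of diameter at most $\delta$. Then there is a $\delta$-feasible plan of length $K<(c+1)2^cM$.*

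*Proof.* Let the solution have states $x_t$ and inputs $u_t$, and let $S_t$ be the set of subformulas that hold at time $t$. By Definition 1, $S_t\rightsquigarrow S_{t+1}$ at every step, and $S_t\rightsquigarrow\emptyset$ at the last time of a finite run.

The *color* of $t$ is the pair formed by $S_t$ and the first covering set that contains $x_t$. There are at most $C=2^cM$ colors. Call $t\to t'$ a *jump* if $t+1$ and $t'$ are times of the same color. Every jump satisfies

$$S_t\rightsquigarrow S_{t'},\qquad \|x_{t'}-Ax_t-Bu_t\|_\infty=\|x_{t'}-x_{t+1}\|_\infty\le\delta. \tag{3}$$

Any time can be joined to any later time by at most $C$ jumps. Some path exists, because $t\to t+1$ is a jump. In a shortest path $t_0\to\dots\to t_r$, the times $t_1,\dots,t_r$ have distinct colors: if $t_i$ and $t_j$ shared a color with $1\le i<j$, then $t_{i-1}\to t_j$ would be a shortcut. Hence $r\le C$.

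*If the solution is finite,* join $0$ to its last time by a path $t_0\to\dots\to t_K$ with $K\le C$. Use no loop.

*If the solution is infinite,* choose a time $s$ whose color occurs infinitely often. For each $\alpha\,\mathbf U\,\beta\in S_s$, choose a *witness*, that is, a time at or after $s$ at which $\beta$ holds. There are at most $c-1$ witnesses, since $cl(\varphi)$ contains a literal. Choose a time $s'$ with the color of $s$ that is later than $s$ and all the witnesses.

Visit $0$, then $s$, then the witnesses in increasing order, and finally $s'$. This takes at most $c+1$ legs of at most $C$ jumps each, giving a path

$$0=t_0\to\dots\to t_L=s\to\dots\to t_K\to s',\qquad K+1\le(c+1)C.$$

All witnesses lie among $t_L,\dots,t_K$. Since $s$ and $s'$ have the same color, $t_K\to t_L$ is also a jump. Use $L$ as the loop index.

In both cases put $T_k=S_{t_k}$ and $y_k=x_{t_k}$, and put $v_k=u_{t_k}$ wherever (2) needs an input. Because $t_0=0$, we have (P1) and $y_0=\bar x$. Equation (3) gives the dynamic constraints in (2). It also gives (P2), together with $S_{t_K}\rightsquigarrow\emptyset$ in the finite case. The witnesses give (P3). The remaining constraints in (2) are inherited from the solution. ∎

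## VII. Iterative Deepening

For $\delta>0$, the set $\mathcal X$ is covered by $\lceil D/\delta\rceil^n$ cubes of side $\delta$. Accordingly, put

$$N(\delta)=(c+1)\,2^c\,\lceil D/\delta\rceil^n\quad(\delta>0),\qquad N(0)=\infty .$$

**Algorithm 1** (repaired idRTL).

```
Input: system (1), formula φ, tolerance δ ≥ 0
K ← 0;  Cex ← ∅
while K < N(δ):
    if SAT finds a plan P of length K that is not in Cex:
        if LP finds y, v that solve (2) for P:
            return y and v, unrolled along P
        else: add P to Cex
    else: K ← K + 1
return "no solution"
```

### A. Soundness

**Theorem 1.** *For every $\delta\ge0$, any trajectory returned by Algorithm 1 is a $\delta$-solution of Problem 1. For $\delta=0$ it is an exact solution.*

*Proof.* It is a $\delta$-run by (2), and it satisfies $\varphi$ by Proposition 1. ∎

### B. Completeness

**Theorem 2.** *In the setting of Section III (rational data and bounded polytopes), Algorithm 1 answers "no solution" only if Problem 1 has no solution, periodic or not. Moreover:*

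1. *For $\delta>0$ it always halts, and it returns a $\delta$-solution whenever a solution exists.*
2. *For $\delta=0$ it returns an exact solution whenever a finite or periodic solution exists.*

*Proof.* There are finitely many plans of each length, and none is tried twice. So the algorithm returns a trajectory exactly when some plan of length $K<N(\delta)$ is $\delta$-feasible, and it halts whenever $N(\delta)$ is finite.

Let $\delta>0$ and suppose a solution exists. Proposition 2, applied to the cubes covering $\mathcal X$, gives a $\delta$-feasible plan of length $K<N(\delta)$. The algorithm therefore returns a trajectory, which is a $\delta$-solution by Theorem 1.

Let $\delta=0$. The answer "no solution" is then never given. A finite or periodic solution visits finitely many states, so Proposition 2 applies with singletons as the covering sets. The algorithm returns a trajectory, which is exact by Theorem 1. ∎

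The two modes can be combined so that neither answer involves a tolerance.

**Corollary 1.** *In the same setting, there is a procedure that returns only exact solutions and answers "no solution" only if none exists. It halts if a finite or periodic solution exists. It also halts if there is no $\delta$-solution for some $\delta>0$.*

*Proof.* Run Algorithm 1 with $\delta=0$. In parallel, run it successively with $\delta=1,\frac12,\frac13,\dots$. Accept a trajectory only from the exact copy, and accept "no solution" from any copy. Theorems 1 and 2 give the claims. ∎

**Remark 1.** The proofs also cover two other readings of Problem 1.

- If only infinite runs count as solutions, allow only plans with a loop. Proposition 2 produces such a plan from every infinite solution.
- The adjacency assumption [1, Assumption 1] can be read as a restriction on how the signs of the predicates $\mu$ may change in one step. To enforce it, add $\mu>0$, $\mu<0$, $\mu\ge0$ and $\mu\le0$ to $cl(\varphi)$. Require each of $T_0,\dots,T_K$ to fix the sign of each $\mu$, and forbid steps that break the restriction. Proposition 2 still holds, because each step $(T_k,T_{k+1})$ of its plan is a step $(S_t,S_{t+1})$ of the given solution.

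### C. Complexity

For a fixed length and loop, the SAT instance has $O(c(K+1))$ variables and clauses, plus one clause for each rejected plan. The LP has $O((n+m)(K+1))$ variables. The threshold $N(\delta)$ is exponential in $c$ and $n$, so a negative answer can be very expensive.

Any pruning rule that discards only $\delta$-infeasible plans can be added without changing the proofs. For instance, one may reject all plans with the same length and loop whose system (2) contains a known infeasible subsystem, as in [3].

## VIII. Examples

The proofs above do not depend on this section. The first example shows that the tolerance cannot be removed from a search of this kind that always halts.

**Example 1.** Take $x_{k+1}=x_k/2+u_k$ with $\mathcal X=[-1,1]$, $\mathcal U=[-1,0]$, $\bar x=1$ and $\varphi=\square(x>0)$. The input $u\equiv0$ gives a solution. Every solution is infinite and strictly decreasing, so none is finite or periodic. Hence a halting algorithm whose outputs are finite or periodic must either return an inexact trajectory or wrongly answer "no solution".

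The second example shows that the printed algorithm needs repair. In [1], a plan is a sequence of cells, and the continuous layer searches over the number $\ell$ of steps spent in each cell. We apply its tests to the initial segment of a plan, as the worked examples in [1, Section VI] do.

**Example 2.** Each instance below has one predicate, an initial cell $s_0$ and a target cell $s_1$.

(a) Take $A=1/2$, $B=0$, $\mathcal X=\mathcal U=[-1,1]$, $\bar x=1$ and $\varphi=\Diamond(x<1/100)$. The run reaches the target at time $7$. Line 5 of [1, Algorithm 3] rejects a segment when its reachability LP [1, Eq. (6)] is infeasible and $\ell\ge n$. Here $n=1$, and that LP is infeasible for $\ell=1$ and $\ell=2$. So the root plan and all its children in [1, Algorithm 4] are rejected, whatever the value of $\delta$.

(b) Controllability does not prevent the failure. Take $x_{k+1}=x_k+u_k$ with $\delta=1/100$, $\mathcal X=[0,2]$, $\mathcal U=[-\delta,\delta]$, $\bar x=0$ and $\varphi=\Diamond(x>1)$. Applying $u=\delta$ for $101$ steps and then $u=0$ gives an exact periodic solution. The reachability LP measures the least violation of the input bound, which is $1/\ell-\delta$. Line 7 rejects the segment once an extra step improves this value by at most $\delta$. That happens on passing from $\ell=10$ to $\ell=11$.

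In both instances the resulting counterexample excludes every plan that begins with $s_0s_0^*s_1$, and hence every plan that satisfies $\varphi$. The printed algorithm can then never return a solution. With the stopping test described in [1, Section V-F], it wrongly answers "no solution".

**Remark 2.** The soundness argument of [1] also needs a change. It assumes that stepping back into the previous cell preserves every RTL formula [1, Proposition 2]. However, $s_0s_1s_2$ satisfies $s_0\,\mathbf U\,(s_1\,\mathbf U\,s_2)$, while $s_0s_1s_0s_1s_2$ does not. Algorithm 1 avoids this by never altering a plan after the SAT solver has produced it.

## IX. Conclusion

For linear systems with rational data and bounded polytopic constraints, the repaired search is sound up to the tolerance $\delta$ and never wrongly reports that there is no solution. It halts for every $\delta>0$. Soundness is an induction on the formula, and completeness follows by shortening a trajectory between times of equal color. Finding valid pruning rules that match the speed reported in [1] is a separate problem.
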